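# Counting Strategies up to Observable Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded Strategy Logic counts strategies as functions on histories. We show that in its models, where every action is always available, the number of Nash equilibria is $0$ or $2^{\aleph_0}$ as soon as there are two actions. We therefore count solutions up to equivalence of the behaviour they show to a finite-state observer, with silent steps contracted. We consider finite game structures and formulas with no free placeholders besides the counted variables. Up to bisimilarity, and up to equality of finite traces, the number of solutions is finite, $\aleph_0$ or $2^{\aleph_0}$, and it is computable. Simulation equivalence lies between these two but behaves differently. Its finite grades are decidable, the number can be exactly $\aleph_1$ when there are silent steps, and uncountability is undecidable even without them. For win/lose LTL goals and observers without silent steps, uniqueness of Nash equilibrium up to bisimilarity is in 2ExpTime.

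## 1 Introduction

Strategy Logic (SL) [15] describes multi-agent systems by quantifying over strategies and binding them to agents. Aminof, Malvone, Murano and Rubin [1, 2, 3] extended it to GradedSL. Its quantifier $\langle\!\langle x_1,\dots,x_n\rangle\!\rangle^{\ge g}$ asks for at least $g$ tuples of strategies, where $g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. Their main aim was to decide whether a game has a unique Nash equilibrium (NE).

In GradedSL, two strategies differ as soon as they disagree on one history, even a history that cannot arise. This defeats the intended application. In the models of [2], with at least two actions, a game that has one NE has continuum many, whatever the payoffs (Theorem 3.1).

We count behaviours instead. A finite-state observer turns a tuple of strategies into a labelled tree, for example the tree of plays that a coalition allows. We identify two tuples when their trees are bisimilar, similar (each simulates the other), or trace equivalent. These equivalences compare subtrees at different positions, which a tree automaton cannot do, so the method of [2] does not apply.

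The table gives our results for finite game structures and formulas with no free placeholders besides the counted variables.

| Equivalence | Number of solutions | Finite grades | Grade $\aleph_0$ | Grades $\aleph_1$, $2^{\aleph_0}$ |
|---|---|---|---|---|
| bisimilarity | finite, $\aleph_0$ or $2^{\aleph_0}$ | decidable | decidable | decidable |
| similarity | finite, $\aleph_0$, $\aleph_1$ or $2^{\aleph_0}$ | decidable | left open | $\Sigma^1_1$-hard |
| trace equivalence | finite, $\aleph_0$ or $2^{\aleph_0}$ | decidable | decidable | decidable |

Thus counting is effective for the finest and the coarsest of the three equivalences, but not for the one between them. The restriction on free placeholders is necessary: without it, grade 2 is already undecidable (Proposition 4.14). We also obtain a meaningful version of the uniqueness result of [2]. For win/lose LTL goals and observers without silent steps, uniqueness of NE up to bisimilarity is in 2ExpTime (Theorem 4.13).

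**Related work.** Niwiński [17] proved that the cardinality of a regular tree language is computable, and that it is $2^{\aleph_0}$ unless all trees in the language are regular. Theorem 4.11 extends this to the quotients of such languages by bisimilarity and by trace equivalence. Bárány, Kaiser and Rabinovich [5] eliminated cardinality quantifiers from monadic second-order logic (MSO) on trees, which is how [2] handles infinite grades. Both results count up to equality.

Kaiser, Rubin and Bárány [10] count infinite words modulo an $\omega$-regular equivalence. From their work and from [13] we take the idea of shuffling the factors of a Ramsey factorisation. Malvone, Mogavero, Murano and Sorrentino [14] proposed counting strategies up to a different, formula-dependent equivalence, and solved model checking for a small fragment. Carayol and Serre [8] count branches within a single tree.

**Outline.** Section 2 defines the logic. Section 3 compares the two ways of counting solutions. Section 4 treats model checking, and Section 5 lists open problems.

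## 2 Observational Strategy Logic

We call the logic ObsSL.

### 2.1 Models

As in [2], a *concurrent game structure* (CGS) has finite nonempty sets $\mathrm{Ag}$, $\mathrm{Ac}$, $\mathrm{St}$ of agents, actions and states, an initial state, and a labelling of states by atomic propositions. Its transition function assigns a next state to every state and every decision $\mathrm{Ag}\to\mathrm{Ac}$. *Histories* and *plays* are the finite and infinite paths of states. A *strategy from $s$* maps the histories starting at $s$ to actions.

**Definition 2.1.** An *observer* $O$ of arity $n$ consists of a finite alphabet $\Sigma$, a finite memory set $M$ with an initial element, and a partial function
$$o: M\times \mathrm{St}\times \mathrm{Ac}^n\times \mathrm{St}\rightharpoonup(\Sigma\cup\{\tau\})\times M,$$
where $\tau\notin\Sigma$ marks a *silent* step.

For an $n$-tuple $\bar\sigma$ of strategies from $s$, the *view* $O(\bar\sigma)$ is the following edge-labelled tree. Its root is the history $s$, with the initial memory. Suppose that $h$ is a node with memory $m$ and last state $t$, that $t'$ is a successor of $t$, and that $o(m,t,\bar\sigma(h),t')=(a,m')$. Then $ht'$ is a child of $h$, with edge label $a$ and memory $m'$.

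An *outcome observer* keeps the steps consistent with the strategies of a coalition, and labels each by a function of its target state. Another useful observer keeps the histories reachable when at most one agent deviates from a profile. The observer that keeps every step and outputs $(\bar\sigma(h),t')$ distinguishes all tuples, and gives back the counting of [2].

**Definition 2.2.** In a graph with edge labels in $\Sigma\cup\{\tau\}$, and for $a\in\Sigma$, write $v\xRightarrow{a}v'$ if some path from $v$ to $v'$ has a label in $\tau^*a$.

- The set $\mathrm{Tr}(v)\subseteq\Sigma^*$ of *traces* consists of the labels of finite $\Rightarrow$-paths from $v$. *Trace equivalence* $\sim_t$ is equality of these sets.
- A *simulation* is a relation $R$ such that $vRw$ and $v\xRightarrow{a}v'$ imply $w\xRightarrow{a}w'$ for some $w'$ with $v'Rw'$. Write $v\preceq w$ if some simulation relates $v$ to $w$. *Similarity* $v\sim_s w$ means $v\preceq w\preceq v$.
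- *Bisimilarity* $v\sim_b w$ means that some symmetric simulation relates $v$ and $w$.

Trees are compared at their roots. Silent steps are contracted as in [6], so $\sim_b$ is $\tau^*a$-bisimilarity rather than weak bisimilarity. Without silent steps, all three notions are the usual ones.

### 2.2 Syntax

GradedSL has the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle\bar x\rangle\!\rangle^{\ge g}\varphi\mid(i,x)\varphi,$$
where $(i,x)$ binds agent $i$ to the strategy $x$. We write $\langle\!\langle x\rangle\!\rangle$ for grade 1 and $[\![x]\!]$ for its dual. The set $\mathsf{free}(\varphi)$ of free placeholders (agents and variables) is defined as in [2].

**Definition 2.3.** ObsSL adds the rule $\langle\!\langle\bar x\rangle\!\rangle^{\ge g}_{O,\sim}\,\varphi$. Here $O$ is an observer of arity $|\bar x|$, supplied with the model, $\sim$ is one of $\sim_b,\sim_s,\sim_t$, and $\mathsf{free}(\varphi)\subseteq\bar x$. The resulting formula has no free placeholders.

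### 2.3 Semantics

The operators of GradedSL keep their meaning.

**Definition 2.4.** The formula $\langle\!\langle\bar x\rangle\!\rangle^{\ge g}_{O,\sim}\,\varphi$ holds at a state $s$ if the views $O(\bar\sigma)$ of the tuples $\bar\sigma$ satisfying $\varphi$ at $s$ fall into at least $g$ classes of $\sim$.

## 3 Illustrating ObsSL: uniqueness of solutions

**Counting functions.** Let each agent have a payoff function on plays. A strategy profile is an NE if no agent gains by changing only its own strategy. A strategy of an agent is *winning* for a set of plays if every play consistent with it belongs to that set.

**Theorem 3.1.** *In a CGS with at least two actions, the number of NE is $0$ or $2^{\aleph_0}$, for arbitrary payoff functions. The same holds for the number of winning strategies of an agent.*

*Proof.* Let $\bar\sigma$ be an NE with play $\pi$. If every history is a prefix of $\pi$, then every profile is an NE.

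Otherwise, let $D(h)$ be the set of agents $i$ such that the history $h$ is consistent with $\bar\sigma_{-i}$, the strategies of the agents other than $i$. Choose $h$ with $D(h)$ minimal among the histories that are not prefixes of $\pi$. Since $D$ can only shrink along a path, $D(h')=D(h)$ for all extensions $h'$ of $h$.

Change $\bar\sigma$ arbitrarily on $h$ and its extensions. This gives continuum many profiles $\bar\sigma'$, all with play $\pi$. Let $\pi'$ be a play consistent with $\bar\sigma'_{-i}$. If $\pi'$ avoids $h$, it is consistent with $\bar\sigma_{-i}$. If it passes through $h$, then $i\in D(h)$, hence $i\in D(h')$ for every prefix $h'$ of $\pi'$. Again $\pi'$ is consistent with $\bar\sigma_{-i}$. So $\pi'$ pays agent $i$ no more than $\pi$, and $\bar\sigma'$ is an NE.

Now take a winning strategy. If some history is inconsistent with it, change it arbitrarily from that history on. If none is, every play is winning, and so is every strategy. ∎

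Let $\phi_{NE}(\bar x)$ be the SL formula for NE with LTL goals. The uniqueness formula of [2],
$$\langle\!\langle\bar x\rangle\!\rangle^{\ge1}\phi_{NE}\wedge\neg\langle\!\langle\bar x\rangle\!\rangle^{\ge2}\phi_{NE},$$
is therefore false in every CGS with at least two actions. With the subscripts $O,\sim$ added, it says that an equilibrium exists and that all equilibria look alike to $O$.

**Counting behaviours.** One small game exhibits all three infinite grades.

**Example 3.2.** Two agents choose actions from $\{0,1\}$. The next state is *ring* if both choose 1, and *quiet* otherwise. Agent 1 has the goal $\mathsf{FG}\,\textit{quiet}$. The outcome observer for agent 1 labels steps into *ring* by $a$, and all other steps are silent.

Every node of a view has a silent child, and the strategy decides whether it also has an $a$-child. So every countable tree arises as the $\xRightarrow{a}$-tree below the root of some view. The strategy wins exactly when this tree is well-founded. The winning strategies fall into:

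- $\aleph_0$ trace classes, namely $\{a^k:k\le n\}$ for $n\in\mathbb N$, and $a^*$;
- $\aleph_1$ similarity classes, since by induction on rank one well-founded tree simulates another exactly when its ordinal rank is at least as large;
- $2^{\aleph_0}$ bisimilarity classes, since the successors of the root can be chains with any prescribed set of finite lengths.

## 4 Model-checking ObsSL

**Automata Theory.** We present nondeterministic parity tree automata as generators. A *grammar* $\mathcal A$ has a finite set $Q$ of states, an initial state $q_0$, a priority in $\mathbb N$ for each state, and finitely many rules
$$q\to(a_1,q_1)\cdots(a_k,q_k),\qquad k\ge0,\quad a_i\in\Sigma\cup\{\tau\}.$$
The pairs $(a_i,q_i)$ are the *items* of the rule. A *derivation from $q$* is a tree with root state $q$ in which the children of every node are given by a rule. It is a *run* if, on every infinite branch, the largest priority seen infinitely often is even. The grammar *generates* the edge-labelled trees of its runs from $q_0$. We write $N_\sim(\mathcal A)$ for the number of their $\sim$-classes.

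A node is *visible* if it is the root or is entered by a non-silent edge. The *level* of a node is the number of non-silent edges above it. We use three standard facts.

- **Grafting.** Replacing the subtrees at an antichain of nodes of a run by runs from the same states gives a run.
- **Rabin's theorems** (see [20]). Given an MSO property of runs, one can compute a grammar generating the trees of the runs with that property. One can decide whether such a run exists and, if so, compute one that is the unfolding of a finite graph. Bisimilarity and similarity to a vertex of a given finite graph are MSO properties, since a relation with a fixed finite set is a tuple of sets of nodes.
- **Positional determinacy** [21]. In a parity game on a countable graph with finitely many priorities, one positional strategy wins from the whole winning region.

We always *trim* a grammar. We delete the states that have no run and the rules that mention them, and then the states unreachable from $q_0$. If $q_0$ is deleted, all counts are 0. By positional determinacy, we can fix one rule per state so that the resulting derivation $\kappa_q$ from each state $q$ is a run. Every finite path through the rules extends to a run by attaching these runs.

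### 4.1 From Logic to Automata

**Lemma 4.1.** *Given a CGS, a state $s$, an observer $O$ and a GradedSL formula $\varphi$ with $\mathsf{free}(\varphi)\subseteq\bar x$, one can compute a grammar generating the views of the tuples that satisfy $\varphi$ at $s$.*

*Conversely, given a grammar with no empty right-hand side, one can compute a two-agent parity game with the same priorities, and an outcome observer, such that the generated trees are the views of the winning strategies of agent 1.*

*Proof.* Encode $\bar\sigma$ by labelling each history $h$ with $\bar\sigma(h)$. By [2, Lemma 4.1] and alternation removal [16], one can compute a nondeterministic parity tree automaton that accepts an encoding exactly when the tuple satisfies $\varphi$.

The states of the grammar are triples of an automaton state, a game state and an observer memory. Keep those transitions of the automaton for which each target state accepts some labelling of the corresponding subtree of histories. Each gives a rule, with one item for every successor that the observer keeps. Runs of the grammar are then the restrictions of accepting runs of the automaton to views.

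For the converse, the game states are $q_0$ and the occurrences of items in rules. In each round, agent 1 names a rule for the current grammar state and agent 2 names a position in that rule. Surplus actions repeat the last option. The observer outputs the letter of the selected item. ∎

It remains to determine $N_\sim(\mathcal A)$.

### 4.2 Bisimilarity

Let $B(q)$ be the set of bisimilarity classes of runs from $q$. A class $x$ is determined by the set $\mathrm{succ}(x)$ of pairs $(a,y)$ such that $y$ is the class of an $\xRightarrow{a}$-successor. A class is *regular* if it is the class of a vertex of a finite graph.

Let $K$ be the finite set of classes of the runs $\kappa_q$. Then $\mathrm{succ}(x)\subseteq\Sigma\times K$ for all $x\in K$.

Call $\mathcal A$ *narrow* if $\mathrm{succ}(x)$ is finite for all $q$ and all $x\in B(q)$. Let $\approx_n$ be $n$-step bisimilarity for $\Rightarrow$. Changes strictly below visible nodes of level $n$ preserve $\approx_n$. In a narrow grammar, distinct classes are separated by some $\approx_n$, by the Hennessy–Milner theorem [9].

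A *context from $q$ to $r$* is a run from $q$ in which the subtree at one node of state $r$ is replaced by a hole.

**Lemma 4.2.**

1. *If the subtrees hanging off the path to the hole of a context $C$ have finite sets $\mathrm{succ}$, then $x\mapsto C[x]$ is a finite-to-one map on classes.*
2. *If $\mathcal A$ is not narrow, then $|B(q_0)|=2^{\aleph_0}$.*

*Proof.* (1) It suffices to treat a path of one edge. Then $\mathrm{succ}(C[x])$ is $Y\cup\{(a,x)\}$ or $Y\cup\mathrm{succ}(x)$, for a fixed finite set $Y$. In both cases $C[x]$ leaves finitely many possibilities for $x$.

(2) Some run, from a state $q$, has visible nodes $v_0,v_1,\dots$ of level 1 whose classes are pairwise distinct and outside $K$. For $I\subseteq\mathbb N$, graft runs $\kappa_r$ at all visible nodes of level 1 except the $v_i$ with $i\in I$. The class of the result determines $I$, so $|B(q)|=2^{\aleph_0}$. Apply (1) to a context from $q_0$ to $q$ whose side subtrees are runs $\kappa_r$. ∎

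Let $K_0=K$, and let $K_{i+1}$ be the set of all classes $x$ with $\mathrm{succ}(x)\subseteq\Sigma\times K_i$. Each $K_i$ is a computable finite set of regular classes. A state is *deep* if it labels visible nodes of arbitrarily high level in runs from $q_0$.

**Lemma 4.3.** *The following are equivalent:*

- *(a) $B(q_0)$ is finite;*
- *(b) $B(r)\subseteq K$ for every deep state $r$;*
- *(c) $B(q_0)\subseteq K_{|Q|+1}$.*

*Hence finiteness of $B(q_0)$ is decidable, and its size is computable when finite.*

*Proof.* (a)⇒(b). By Lemma 4.2, $\mathcal A$ is narrow. Suppose that $r$ is deep and $x_0\in B(r)\setminus K$. Let $y_0$ be the class of $\kappa_r$. Take a context from $q_0$ to $r$ whose hole is visible and of level $n$, and whose side subtrees are runs $\kappa_q$.

Fill the hole with $x_0$ or with $y_0$. Let $x_i$ and $y_i$ be the resulting classes at the visible node of level $n-i$ on the path. Then
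$$\mathrm{succ}(x_{i+1})=Y_i\cup\{(a_i,x_i)\},\qquad \mathrm{succ}(y_{i+1})=Y_i\cup\{(a_i,y_i)\},$$
with $Y_i\subseteq\Sigma\times K$. By induction, $x_i\notin K$ and $x_i\ne y_i$. So $x_n$ and $y_n$ are distinct members of $B(q_0)$ with $x_n\approx_n y_n$. This holds for arbitrarily large $n$, which is impossible when $B(q_0)$ is finite.

(b)⇒(c). On the path to a visible node of level $|Q|+1$, two visible nodes other than the root have the same state. Repeating the segment between them shows that the state of the last node is deep, so its class is in $K$. By induction on $i$, visible nodes of level $|Q|+1-i$ have classes in $K_i$.

(c)⇒(a) is clear. Rabin's theorems decide (c), and decide which members of $K_{|Q|+1}$ occur. ∎

For a state $q$ and an even priority $p$, let $R(q,p)$ be the set of runs from $q$ that have a *distinguished branch*. This is a branch on which non-silent edges, the state $q$ and the priority $p$ all occur infinitely often, and no priority exceeds $p$.

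**Lemma 4.4.** *For narrow $\mathcal A$, the following are equivalent:*

- *(a) $B(q_0)$ is uncountable;*
- *(b) some class in $B(q_0)$ is not regular;*
- *(c) some $R(q,p)$ meets infinitely many classes;*
- *(d) $|B(q_0)|=2^{\aleph_0}$.*

*Proof.* The implications (d)⇒(a)⇒(b) are clear.

(b)⇒(c). The graph of classes reachable from a non-regular class is infinite and finitely branching. By König's lemma it has an infinite path from that class without repetitions. Lift this path to a branch of a run. The visible nodes of the branch have pairwise distinct classes. Let $q$ label infinitely many of them, and let $p$ be the largest priority occurring infinitely often on the branch. At all sufficiently late visible nodes of the branch with state $q$, the subruns belong to $R(q,p)$.

(c)⇒(d). We construct contexts $C_z$ from $q_0$ to $q$, for $z\in\{0,1\}^*$, starting from an arbitrary $C_\varepsilon$. By Lemma 4.2(1), there are $\rho_0,\rho_1\in R(q,p)$ and $n$ with $C_z[\rho_0]\not\approx_n C_z[\rho_1]$. Cut $\rho_b$ at an occurrence of $q$ on its distinguished branch, after more than $n$ non-silent edges and after an occurrence of $p$. This gives a context $D_b$. Put $C_{zb}=C_z[D_b]$.

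Along each $\beta\in\{0,1\}^\omega$ these contexts converge to a derivation. On the branch through the holes, the largest recurring priority is $p$. Every other branch ends inside a run, so the limit is a run. If $\beta$ extends $zb$, the limit is $\approx_n$-equivalent to $C_z[\rho_b]$. Hence different sequences give different classes. ∎

For the complexity bound we need a faster version of Lemma 4.3.

**Lemma 4.5.** *Suppose that $\mathcal A$ has no silent edges and has rules of length at most $d$, where $d\ge1$. Given the runs $\kappa_q$, one can decide in time $|\mathcal A|^{O(d)}$ whether $|B(q_0)|=1$ and whether $B(q_0)$ is finite.*

*Proof.* The *type* of a run is its class if that class is in $K$, and $*$ otherwise. The rule at a node and the types of its children determine its type. Start with $T(q)$ containing only the class of $\kappa_q$, and close these sets under the rules. This takes time $|\mathcal A|^{O(d)}$. The result $T(q)$ is the set of types of runs from $q$ that consist of runs $\kappa_r$ from some level on.

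Let $\rho$ be a run from $q$ with class $x$. Choose $n$ such that $\approx_n$ separates the members of $K\cup\{x\}$, and graft runs $\kappa_r$ at level $n$. The result has type $*$, or else $x\in K$ and the result has type $x$. Hence $B(q)\subseteq K$ exactly when $*\notin T(q)$, and in that case $B(q)=T(q)$.

So $|B(q_0)|=1$ exactly when $|T(q_0)|=1$. Deep states are found by graph search, and Lemma 4.3(b) then decides finiteness. ∎

### 4.3 Trace equivalence

For traces, contexts are not finite-to-one: the traces of one branch may already be supplied by other branches. We must therefore control all nodes that spell the same word at once.

A *$u$-node* of a run is a visible node whose path spells $u\in\Sigma^*$ after deleting $\tau$. Its *weight* is the largest priority on that path, endpoints included. Let $S_u(\rho)$ be the set of states of the $u$-nodes of $\rho$. The residual $u^{-1}\mathrm{Tr}(\rho)$ is the union of the trace sets of the subruns at the $u$-nodes. Grafting at $u$-nodes affects only traces that properly extend $u$.

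A *test* on at most three words $u_j$ asserts that some run from a given state satisfies at most three given conditions. Each condition has the form "all (or some, or infinitely many) $u_j$-nodes have their pair (weight, state) in a given set". Having a trace $w$ and avoiding a trace $w$ are such conditions.

**Lemma 4.6.** *Write the words in parallel, aligned on the left, each followed by an end marker and padding. The tuples passing a test are recognised by a deterministic finite automaton reading from right to left. Its states have polynomial size, and its transitions are computable in polynomial space.*

*Proof.* Extend $\mathcal A$ to a grammar $\mathcal A'$ that records weights, guesses for each $j$ a set of nodes *marked $j$*, and checks the conditions on the marked nodes. The check for "all" is local. For "some", a token is passed down and must reach a suitable marked node. For "infinitely many", a token follows a branch and infinitely often releases a token of the previous kind into a side subtree. By König's lemma, this last check is complete for antichains such as the set of $u_j$-nodes. We have added a bounded number of Büchi conditions to a parity condition, so $\mathcal A'$ has polynomial size.

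It remains to check that the marks are right. Let $Z_k$ be the set of pairs $(q',J)$, with $J\subseteq\{j:k\le|u_j|\}$, such that some run of $\mathcal A'$ from $q'$ satisfies the following:

- for $j\in J$, the nodes marked $j$ are exactly the $u'_j$-nodes, where $u'_j$ is $u_j$ without its first $k$ letters;
- for $j\notin J$, no node is marked $j$.

When $k$ exceeds all the lengths, $Z_k$ is a fixed set. In general, $(q',J)\in Z_k$ exactly when there is a derivation from $q'$, cut off at its visible nodes of level 1, such that:

- its infinite branches are accepting;
- the root has the marks $\{j\in J:|u_j|=k\}$, and the other nodes of level 0 have none;
- each cut node, entered by $a$ in state $r'$, satisfies $(r',\{j\in J:u_j'\text{ begins with }a\})\in Z_{k+1}$.

This is a parity game of polynomial size, determined by $Z_{k+1}$ and the symbols at position $k$. The automaton computes the sets $Z_k$ and reads the answer from $Z_0$. ∎

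Call a pair $(q,P)$ with $q\in P\subseteq Q$ *undecided* if there is a word $w$ such that some run from $q$ has the trace $w$, while every state in $P$ has a run avoiding $w$. Call a word $u$ *open* if $q\in S_u(\rho)\subseteq P$ for some run $\rho$ from $q_0$ and some undecided pair $(q,P)$.

**Lemma 4.7.** *The number $N_{\sim_t}(\mathcal A)$ is finite exactly when there are finitely many open words. This is decidable in PSpace, and the number is computable when finite.*

*Proof.* Let $u$ be open, with witnesses $\rho$ and $w$. Grafting at the $u$-nodes of $\rho$ gives one run with the trace $uw$ and one without it. Their trace sets agree on all words of length at most $|u|$. If there are finitely many trace sets, this bounds $|u|$.

Conversely, suppose that no word of length $n$ is open. Let $\mathrm{May}(q)$ be the union of the trace sets of all runs from $q$. It is the set of words spelled by paths from $q$ through the rules, so it is regular. For every run $\rho$ from $q_0$ and every $u$ of length $n$,
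$$u^{-1}\mathrm{Tr}(\rho)=\bigcup_{q\in S_u(\rho)}\mathrm{May}(q).$$
Indeed, a word of $\mathrm{May}(q)$ missing on the left would make $(q,S_u(\rho))$ undecided. So $\mathrm{Tr}(\rho)$ is a regular language computable from the family $(S_u(\rho))_{|u|\le n}$. Rabin's theorems tell us which of these finitely many families occur, and we compare their languages.

By Lemma 4.6, undecided pairs are recognised in PSpace. For each pair, the words that it makes open are recognised by an exponentially large automaton that can be explored in polynomial space. This decides finiteness and yields $n$. ∎

We now describe a finite certificate for having continuum many trace sets. Its data are:

- a set $W\subseteq Q$ and a state $s\in W$;
- a graph $e$ on $W$, with edges $(q,p,r)$ labelled by priorities, in which the largest priority on every cycle is even;
- words $u_0,u_1,w$ with $0<|w|\le\min(|u_0|,|u_1|)$.

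For $b\in\{0,1\}$, a *$b$-block* is a run all of whose $u_b$-nodes have states in $W$, and which avoids $w$ if $b=0$. The data form a *fork* if (F1) holds together with (F2) or (F3).

- **(F1)** For every $q\in W$ and each $b$, there is a *default* $b$-block from $q$: each of its $u_b$-nodes, of weight $p$ and state $r$, satisfies $(q,p,r)\in e$.
- **(F2)** Some run $\rho$ from $q_0$ and some word $u$ satisfy $s\in S_u(\rho)\subseteq W$. For each $b$, there is a $b$-block from $s$ with a $u_b$-node of state $s$ and even weight. For $b=1$, this block also has the trace $w$.
- **(F3)** Some run $\rho$ from $q_0$ and some word $u$ satisfy $S_u(\rho)\subseteq W$, with infinitely many $u$-nodes of state $s$. For each $b$, there is a $b$-block from $s$ with a $u_b$-node of state $s$. There is also a 1-block from $s$ with the trace $w$.

In (F2), one branch supplies $w$ whenever it is wanted. In (F3), which requires silent edges, each of infinitely many branches supplies it at most once. Either way we get infinitely many independent binary choices.

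**Lemma 4.8.** *The following are equivalent:*

- *(a) $N_{\sim_t}(\mathcal A)$ is uncountable;*
- *(b) some run from $q_0$ has a non-regular trace set;*
- *(c) there is a fork;*
- *(d) $N_{\sim_t}(\mathcal A)=2^{\aleph_0}$.*

*These conditions are decidable in PSpace.*

*Proof.* The implications (d)⇒(a)⇒(b) are clear. To decide (c), guess $W,s,e$ and apply Lemma 4.6. There is one test on $u$, and there are $O(|Q|)$ simultaneous tests and two length comparisons on $(u_0,u_1,w)$.

**(c)⇒(d).** Fix $\beta=\beta_1\beta_2\dots\in\{0,1\}^\omega$ and put $z_k=u\,u_{\beta_1}\cdots u_{\beta_k}$. Start with the run $\rho$ of (F2) or (F3). At stage $k\ge1$, graft a $\beta_k$-block at every $z_{k-1}$-node. By induction, all these nodes have states in $W$. Use default blocks, with the following exceptions.

- Under (F2), one $u$-node of state $s$ is the *leader*. At each stage, the leader receives the block of (F2). The $u_{\beta_k}$-node named there becomes the new leader.
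- Under (F3), the $u$-nodes of state $s$ are leaders numbered $1,2,\dots$. At stage $k$, each leader $n>k$ receives a block with a $u_{\beta_k}$-node of state $s$, and passes its number to that node. Leader $k$ receives the block with trace $w$ if $\beta_k=1$, and a default block otherwise. It passes nothing on.

The stages converge to a derivation $\rho_\beta$. We check that it is a run. A branch that does not meet a $z_k$-node for every $k$ ends inside $\rho$ or inside one block, so it is accepting. The branch of leaders under (F2) has an even largest priority in each block, so it is accepting too. Every remaining branch eventually crosses only default blocks. It then follows an infinite path of $e$, and is accepting by the condition on cycles.

Since $|z_{k-1}w|\le|z_k|$, the stages after $k$ do not affect whether $z_{k-1}w$ is a trace. Thus $z_{k-1}w\in\mathrm{Tr}(\rho_\beta)$ exactly when $\beta_k=1$. Two sequences that first differ at $k$ share $z_{k-1}$, so they give different trace sets.

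**(b)⇒(c).** Let $X=\mathrm{Tr}(\rho)$ be non-regular. Its nonempty residuals form an infinite, finitely branching graph. By König's lemma, there is $\alpha\in\Sigma^\omega$ such that the residuals $X_n=\alpha[0,n)^{-1}X$ are nonempty and pairwise distinct.

Call the $\alpha[0,n)$-nodes of $\rho$ its *$n$-nodes*. Let $W_n$ be the set of states having a run with all traces in $X_n$. In a run with all traces in $X_m$, every $\alpha[m,n)$-node has its state in $W_n$.

*Step 1: choosing $W$ and $e$.* Consider a parity game on pairs $(q,Y)$, where $Y$ is a nonempty residual of $X$, with the priority of $q$. The first player chooses a rule for $q$ whose non-silent letters all belong to $Y$. The second chooses an item $(a,r)$ and moves to $(r,a^{-1}Y)$, where $\tau^{-1}Y=Y$. A player who cannot move loses.

The first player wins from $(q,Y)$ exactly when $q$ has a run with all traces in $Y$. A positional winning strategy therefore gives, for each $q\in W_n$, a run $\theta_{n,q}$ from $q$ with all traces in $X_n$, such that:

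$(\dagger)$ the subrun of $\theta_{m,q}$ at an $\alpha[m,n)$-node of state $r$ is $\theta_{n,r}$.

Let $e_{m,n}$ be the set of triples $(q,p,r)$ such that $\theta_{m,q}$ has an $\alpha[m,n)$-node of weight $p$ and state $r$. By Ramsey's theorem, there is an infinite $I\subseteq\mathbb N$ such that $W_m=W$ and $e_{m,n}=e$ for all $m<n$ in $I$.

By $(\dagger)$, if $(q,p,r)$ and $(r,p',r')$ are in $e$, so is $(q,\max(p,p'),r')$. Also by $(\dagger)$, every infinite path of $e$ is followed by a branch of some $\theta_{m,q}$. So the largest priority on every cycle of $e$ is even.

*Step 2: choosing $s$.* For $m<n$ in $I$, write $\{m,n\}=\{i,j\}$ so that $X_i\not\subseteq X_j$. Choose $w_{mn}\in X_i\setminus X_j$, and an $i$-node $v_{mn}$ whose subrun has the trace $w_{mn}$. For $h\le m$, let $v_{mn}|h$ be the $h$-node on the path to $v_{mn}$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $I$. Say that a property $P$ holds for *most pairs* if
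$$\{m:\{n>m:P(m,n)\}\in\mathcal U\}\in\mathcal U.$$
This defines an ultrafilter on pairs. For each $h$, let $s_h$ be the state of $v_{mn}|h$ for most pairs. Choose $s$ such that $J=\{h\in I:s_h=s\}$ belongs to $\mathcal U$. Then $s\in W$, and most pairs have both entries in $J$.

*Step 3: choosing the words.* In Step 4 we select $h<m<n<k$ in $J$ with $k>n+|w_{mn}|$. With $i,j$ as in Step 2, put
$$u=\alpha[0,h),\qquad u_1=\alpha[h,k),\qquad u_0=\alpha[h,i)\,\alpha[j,k),\qquad w=\alpha[h,i)\,w_{mn}.$$
The length conditions hold, and $S_u(\rho)\subseteq W$.

Every run with all traces in $X_h$ is a 1-block. To *splice* such a run, graft at each of its $\alpha[h,i)$-nodes a run with all traces in $X_j$. This is possible because $W_i=W_j$. Unless stated otherwise, we graft the runs $\theta_{j,r}$. The result is a 0-block, because $w_{mn}\notin X_j$ and $W_k=W$.

The run $\theta_{h,q}$ is a default 1-block. Its splice is a default 0-block, because $e$ is closed under composition. This proves (F1).

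*Step 4: supplying $w$.* There are two cases.

**Case 1: for every $h$, a single node $\pi_h$ equals $v_{mn}|h$ for most pairs.** The nodes $\pi_h$ lie on one branch, and $\pi_h$ has state $s$ for $h\in J$. Let $p$ be the largest recurring priority on this branch, which is even.

Choose $h\in J$ such that no larger priority occurs on the branch from $\pi_h$ on. Choose $m<n$ in $J$, above $h$, with $v_{mn}|h=\pi_h$. Choose $k\in J$, above $n+|w_{mn}|$, such that $p$ occurs between $\pi_n$ and $\pi_k$.

The subrun at $\pi_h$ is a 1-block with the trace $w$. Its $u_1$-node $\pi_k$ has state $s$ and weight $p$. Splice this subrun, grafting at $\pi_i$ the subrun of $\rho$ at $\pi_j$. The result is a 0-block, in which the copy of $\pi_k$ is a $u_0$-node of state $s$ and weight $p$. So (F2) holds.

**Case 2: for some $\ell$, no single node equals $v_{mn}|\ell$ for most pairs.** The same is then true for every $h\ge\ell$. So infinitely many $h$-nodes have state $s_h$, since otherwise one of them would equal $v_{mn}|h$ for most pairs.

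For $h<h'$ in $J$, both $v_{mn}|h$ and $v_{mn}|h'$ have state $s$ for most pairs. Hence there is a run $\eta_{h,h'}$ from $s$, with all traces in $X_h$, that has an $\alpha[h,h')$-node of state $s$.

Choose $h\ge\ell$ in $J$. Choose $m<n$ in $J$, above $h$, such that $v_{mn}|h$ has state $s$, and choose $k\in J$ above $n+|w_{mn}|$. The three blocks required by (F3) are:

- the run $\eta_{h,k}$;
- the splice of $\eta_{h,i}$ in which $\eta_{j,k}$ is grafted at an $\alpha[h,i)$-node of state $s$;
- the subrun of $\rho$ at $v_{mn}|h$, which has the trace $w$. ∎

### 4.4 Similarity

**Lemma 4.9.** *The number $N_{\sim_s}(\mathcal A)$ belongs to $\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. For finite $g$, it is decidable whether $N_{\sim_s}(\mathcal A)\ge g$.*

*Proof.* The runs form a coanalytic subset of the Polish space of derivations, and hence a union of $\aleph_1$ Borel sets [12]. Similarity is an analytic equivalence relation. By Burgess's theorem [7], on each of these Borel sets it has at most $\aleph_1$ or exactly $2^{\aleph_0}$ classes. This proves the first claim.

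For the second, use Rabin's theorems repeatedly to find a run that is the unfolding of a finite graph and is similar to none of those found before. Stop when $g$ have been found or no dissimilar run remains. ∎

A child that is simulated by a sibling with the same label can be deleted without changing the similarity class. We use this to make everything after a computation error disappear.

**Lemma 4.10.** *It is $\Sigma^1_1$-hard to distinguish $N_{\sim_s}(\mathcal A)=2^{\aleph_0}$ from $N_{\sim_s}(\mathcal A)\le\aleph_0$. This holds for grammars with priorities 1 and 2, no silent edges, and no empty right-hand sides.*

*Proof.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, has a *recurring* computation, that is, one that visits the initial control state infinitely often [4]. We assume that each transition increments a counter, decrements a positive counter, tests a counter for zero, or does nothing. By inserting idle transitions, we ensure that no two consecutive transitions are increments. Let $\delta_c(t)\in\{-1,0,1\}$ be the effect of transition $t$ on counter $c$.

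*Encoding bounds on a counter.* For $n\ge0$ and $\delta\in\{-1,0,1\}$ with $n+\delta\ge0$, define the following subsets of $\mathbb N$:
$$L(n,\delta)=[2n,\infty)\setminus\{2(n+\delta)+1\},$$
$$U(n,\delta)=[0,\,2n+\max(\delta,0)]\setminus\{2(n+\delta)+1\}.$$
Write $Y+1=\{k+1:k\in Y\}$ and $Y-1=\{k\in\mathbb N:k+1\in Y\}$. Suppose that $\delta$ and $\delta'$ are not both 1. Then:

1. If $n'=n+\delta$, then $L(n',\delta')+1\not\subseteq L(n,\delta)$ and $U(n',\delta')+1\not\subseteq U(n,\delta)$. In both cases $2n'+1$ is in the left side only.
2. If $n'>n+\delta$, then $L(n',\delta')+1\subseteq[2(n+\delta)+3,\infty)\subseteq L(n,\delta)$.
3. If $n'<n+\delta$, then $U(n',\delta')+1\subseteq U(n,\delta)$. Indeed, the left side is bounded by $2(n+\delta)-1+\max(\delta',0)$. This is below the removed point and at most $2n+\max(\delta,0)$.

*The trees.* Let $\Gamma=\{L,U\}\times\{1,2\}$ and $\Sigma=\{a,b,f\}\cup\{\#_\gamma:\gamma\in\Gamma\}$. We write a tree as the sum of its labelled children. A summand preceded by $[P]$ is present only when $P$ holds. Define
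$$\top=\sum_{\lambda\in\Sigma}\lambda.\top,\qquad \top_\gamma=\sum_{\lambda\ne\#_\gamma}\lambda.\top,$$
$$y_\gamma(Y)=\#_\gamma.\top+b.\top+[0\in Y]\,f.\top+a.\top_\gamma+a.y_\gamma(Y-1).$$
The tree $\top_\gamma$ simulates exactly the trees with no $\#_\gamma$-edge at the root. It follows that $y_\gamma(Y')\preceq y_\gamma(Y)$ exactly when $Y'\subseteq Y$.

A *script* consists of a path $t_0t_1\dots$ in the control graph that starts at the initial control state and returns to it infinitely often, bits $\beta_i$, and numbers $n_i^\gamma\in\mathbb N$. We require only the following:

- $n_0^\gamma=0$ for all $\gamma$;
- $n_i^{L,c}$ and $n_i^{U,c}$ are positive if $t_i$ decrements $c$;
- both are zero if $t_i$ tests $c$ for zero.

For $\gamma=(Z,c)$, put $Y_i^\gamma=Z(n_i^\gamma,\delta_c(t_i))$. The tree of the script is $x_0$, where
$$x_i=[\beta_i=1]\,b.\top+a.x_{i+1}+\sum_{\gamma\in\Gamma}a.y_\gamma(Y_i^\gamma).$$

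For fixed $Z$ and $\delta$, and $n\ge1$, the characteristic word of $Z(n,\delta)$ is $(00)^{n-1}$ or $(11)^{n-1}$ followed by a fixed, ultimately constant word. So the sets allowed at a transition form an $\omega$-regular language. No requirement links the numbers of different steps. Hence the trees of scripts are generated by a computable grammar of the stated form.

*Masking.* The $b$-child of $x_{i+1}$, if present, is matched in $y_\gamma(Y_i^\gamma)$. Every $a$-child of $x_{i+1}$ is simulated by $\top_\gamma$, except $y_\gamma(Y^\gamma_{i+1})$. That child can only be matched by $y_\gamma(Y_i^\gamma-1)$. Therefore
$$x_{i+1}\preceq y_\gamma(Y_i^\gamma)\iff Y_{i+1}^\gamma+1\subseteq Y_i^\gamma .$$
Call step $i$ *masked* if this holds for some $\gamma$. In that case, deleting $a.x_{i+1}$ from $x_i$ preserves the similarity class of $x_0$. What remains depends on a finite part of the script. So the scripts with a masked step contribute countably many classes.

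Suppose that a script has no masked step. By (2), (3) and induction on $i$,
$$n_i^{L,c}\le\sum_{j<i}\delta_c(t_j)\le n_i^{U,c}.$$
All decrements and zero tests are therefore legal, and $t_0t_1\dots$ is a recurring computation. So if the machine has none, $N_{\sim_s}(\mathcal A)\le\aleph_0$.

Conversely, take a recurring computation and let the $n_i^\gamma$ be its true counter values. By (1), no step is masked, whatever the bits. Write $x_i^\beta$ for the trees obtained from the bit sequence $\beta$. Suppose that $x_i^\beta\preceq x_i^{\beta'}$. Then $\beta_i\le\beta_i'$. Also $x_{i+1}^\beta\preceq x_{i+1}^{\beta'}$, since no $y_\gamma(Y_i^\gamma)$ simulates $x_{i+1}^\beta$. Hence $x_0^\beta\sim_s x_0^{\beta'}$ implies $\beta=\beta'$, and there are $2^{\aleph_0}$ classes. ∎

### 4.5 Main results

**Theorem 4.11.** *Let $\sim$ be bisimilarity or trace equivalence, and let $\mathcal A$ be a grammar.*

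1. *The number $N_\sim(\mathcal A)$ belongs to $\mathbb N\cup\{\aleph_0,2^{\aleph_0}\}$ and is computable.*
2. *It is at most $\aleph_0$ exactly when every generated tree is $\sim$-equivalent to a vertex of a finite graph.*
3. *For each infinite grade $g$, deciding $N_{\sim_t}(\mathcal A)\ge g$ is PSpace-complete.*

*Proof.* For traces, everything except hardness follows from Lemmas 4.7 and 4.8.

For bisimilarity, the possible values and item 2 follow from Lemmas 4.2 and 4.4. Lemma 4.3 handles finite values. By the pigeonhole principle and grafting, $\mathcal A$ fails to be narrow exactly when, for some state $r$, the set $B(r)$ is infinite and a run from some state has infinitely many visible nodes of level 1 with state $r$. Lemma 4.3 and Rabin's theorems decide this. For narrow $\mathcal A$, we decide Lemma 4.4(c) by applying Lemma 4.3 to a grammar for each $R(q,p)$.

For hardness, we reduce from universality of a nondeterministic word automaton over $\{0,1\}$ with all states accepting, which is PSpace-complete [11]. Let $L$ be its language and $r_0$ its initial state. Give each of its states one rule, listing all its transitions. Add fresh states $q_0,q_1$, with the rules $q_0\to(\#,r_0)(\#,q_1)$, $q_1\to(0,q_1)$ and $q_1\to(1,q_1)$. Let all priorities be 0.

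The trace sets are $\{\varepsilon\}\cup\#(L\cup\mathrm{Prefixes}(\beta))$, for $\beta\in\{0,1\}^\omega$. There is one if $L$ is universal. Otherwise some word has no extension in $L$, and there are $2^{\aleph_0}$. ∎

**Theorem 4.12.** *Model checking is decidable for ObsSL sentences in which the quantifiers with $\sim_s$ have finite grades. With $\sim_s$ and grade $\aleph_1$ or $2^{\aleph_0}$ it is $\Sigma_1^1$-hard, already for*
$$\langle\!\langle x\rangle\!\rangle^{\ge g}_{O,\sim_s}[\![y]\!](1,x)(2,y)\,\mathsf{GF}\,p$$
*and outcome observers without silent steps.*

*Proof.* The truth of an innermost observational subformula depends only on the current state. Compute it at every state, using Lemma 4.1 and either Theorem 4.11 or Lemma 4.9. Replace the subformula by a fresh atomic proposition, and repeat. What remains is a GradedSL sentence, which can be checked by [2]. Hardness follows from Lemma 4.10 and the second part of Lemma 4.1. ∎

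**Theorem 4.13.** *For games with win/lose LTL goals and observers without silent steps, one can decide in 2ExpTime whether the number of NE up to bisimilarity is zero, one, finite, $\aleph_0$ or $2^{\aleph_0}$.*

*Proof.* A profile $\bar\sigma$ is an NE exactly when there is a set $A$ of agents such that every play satisfies two conditions:

- if it is consistent with $\bar\sigma$, it satisfies the goals of all agents in $A$;
- for each $i\notin A$, if it is consistent with $\bar\sigma_{-i}$, it violates the goal of $i$.

For each $A$, this is an LTL property of the branches of the encoding of $\bar\sigma$. It has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [18]. Run this automaton on all branches and take the union over $A$. The construction of Lemma 4.1 then gives a grammar of doubly exponential size, with rules of length at most $|\mathrm{St}|$.

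The grammar has no silent edges, so it is narrow. Each $R(q,p)$ has a grammar that is only polynomially larger and has the same rule length. It guesses the distinguished branch and checks it with a Büchi condition. Trimming these grammars and finding the runs $\kappa_q$ amounts to solving parity games, in doubly exponential time. Lemmas 4.4 and 4.5 complete the proof. ∎

Finally, we justify the side condition of Definition 2.3.

**Proposition 4.14.** *If the condition $\mathsf{free}(\varphi)\subseteq\bar x$ is dropped, model checking is undecidable for each of the three equivalences, already with grade 2.*

*Proof.* Given pairs $(u_c,v_c)$ of nonempty words, indexed by a finite set with at least two elements, it is undecidable whether $u_{c_0}u_{c_1}\dots=v_{c_0}v_{c_1}\dots$ for some infinite sequence of indices [19]. Take the indices as actions of a two-agent CGS with two states. It starts in the state *eq*, and moves to *eq* exactly when the two actions coincide.

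Let $\ell$ bound the lengths of the words. An observer for a pair $(x,z)$ keeps only the steps into *eq*, and remembers whether the first action of $z$ is a fixed index. At times $0,\ell,2\ell,\dots$ it reads the action $c$ of $x$. Over the next $\ell$ steps it outputs $u_c$ or $v_c$, according to the remembered bit, padded with $\tau$.

For fixed $y$, the pairs $(x,z)$ satisfying $(1,x)(2,y)\,\mathsf G\,\textit{eq}$ have at most two views. These are paths spelling the two concatenations for the index sequence played by $y$. So
$$\langle\!\langle y\rangle\!\rangle\,\neg\langle\!\langle x,z\rangle\!\rangle^{\ge2}_{O,\sim}(1,x)(2,y)\,\mathsf G\,\textit{eq}$$
holds exactly when the instance has a solution. ∎

## 5 Conclusion

In the models of [2] with at least two actions, counting equilibria as functions on histories reveals only whether one exists. Counting behaviours gives the grades content. For formulas without further parameters, it is effective for bisimilarity and for trace equivalence. For similarity, the value $\aleph_1$ really occurs, and the uncountable grades are undecidable.

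We leave three questions open.

1. Is the grade $\aleph_0$ decidable for similarity? Lemma 4.10 does not settle this, because incorrect scripts may already contribute infinitely many classes.
2. Does Theorem 4.11 extend to weak or branching bisimilarity, which retain the branching at silent steps?
3. What is the exact complexity of counting the equilibria of LTL games up to trace equivalence?
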